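# A short complexity proof for simultaneously solving seven optimization problems in relative scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Richtárik showed that a rank-one update algorithm solves seven related optimization problems with relative error $\delta$ in at most $2\Gamma(\ln\Gamma+\ln\ln m+8/\delta)$ iterations. Here $m$ is the number of data vectors, and $\Gamma$ is assumed to bound a certain sequence $\gamma_k$ generated by the method. We give a short, self-contained proof of the stronger bound $8\Gamma/\delta$, for the same algorithm and under the same assumption. It consists of weak duality, one application of the arithmetic-geometric mean inequality and one telescoping sum.

We close with two supplements. If $\gamma_k\le\Gamma$ for the variant with "decrease" and "drop" steps, that variant needs fewer than $m+16\Gamma/\delta$ iterations. For $\delta\le1$ the basic method needs $O((n/\delta)\ln(2m/\delta))$ iterations in dimension $n$, with no assumption on $\gamma_k$.

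**Keywords:** relative scale, Frank-Wolfe algorithm, c-optimal design, basis pursuit, rank-one update, potential function.

**Mathematics Subject Classification:** 65K05, 62K05, 90C25.

## 1 Introduction

In this paper we give a simpler proof of the central result of Richtárik [9, Theorem 34]. That result concerns a Frank-Wolfe method for the c-optimal design problem, whose iterates also solve six other problems. At iteration $k$ the method selects one of $m$ data vectors and computes its squared length $\gamma_k$ in the current metric. The theorem says that if $\gamma_k\le\Gamma$ throughout, then $\delta$-approximate solutions of all seven problems are found within

$$2\Gamma\left(\ln\Gamma+\ln\ln m+\frac8\delta\right)\tag{1}$$

iterations. Under the same assumption we obtain $8\Gamma/\delta$ (Theorem 3).

### 1.1 The proof: overview

The proof in [9] first solves a line-search problem and compares the optimal step with an approximate one. It then estimates the initial error, analyzes an initial phase in logarithmic scale, and finishes with the halving argument of Khachiyan [7]. We replace this by three observations. Let $\varepsilon_k$ be the relative error of the $k$-th iterate, and let $\delta_k$ be the quantity which the stopping test compares with $\delta$.

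1. *Weak duality* gives $\varepsilon_k\le\delta_k$.
2. *Substituting the step size* into the objective gives a perfect square, from which $\varepsilon_k-\varepsilon_{k+1}\ge\delta_k^2/(2\gamma_k)$.
3. *The potential* $1/(\varepsilon_k+\delta)$ therefore gains at least $1/(8\gamma_k)$ in each step, and it never exceeds $1/\delta$.

We never need to know that the step size is optimal or how good the starting point is. There is no division into phases.

The algorithm and the seven approximate solutions come from [9], and the inequality in Lemma 2 is a slightly weaker form of [9, Lemma 31], with a different proof. Telescoping the reciprocal of the error is a classical device [8]. Bounds on the Frank-Wolfe duality gap are usually obtained in two stages, first for the error and then for the gap [3, 6, 11]. The shift by $\delta$ in our potential merges these stages. A method of the same type for A-optimal design is analyzed in [2], also under an assumption on the iterates.

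The determinant argument in Section 5 is of the kind used in ellipsoidal rounding [7] and in online learning [1]. Unconditional bounds for other reweighting methods for $\ell_1$ and $\ell_\infty$ problems can be found in [4, 5]. We are not aware of an earlier one for the algorithm studied here.

### 1.2 Contents

Sections 2 and 3 contain the entire proof of the main theorem. The remaining sections are supplements: Section 4 treats the second algorithm of [9], and Section 5 gives a bound that does not involve $\Gamma$.

### 1.3 Notation and basic concepts

The data are nonzero vectors $d,a_1,\dots,a_m\in\mathbf R^n$, where the $a_i$ span $\mathbf R^n$, and an accuracy $\delta>0$. Arithmetic is exact. Let $A=[a_1,\dots,a_m]$, let $\Delta_m$ be the unit simplex with vertices $e_1,\dots,e_m$, and put

$$Q=\operatorname{conv}\{\pm a_i\}=\{Av:\|v\|_1\le1\},\qquad \varphi(x)=\max_i|\langle a_i,x\rangle|,\qquad G(w)=\sum_i w^{(i)}a_ia_i^T .$$

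For $w\in\Delta_m$ let $\psi(w)=\langle d,y\rangle^{1/2}$ if $G(w)y=d$, and let $\psi(w)=\infty$ if this system has no solution. Since $G(w)$ is symmetric, the choice of $y$ is immaterial, and

$$\psi^2(w)=\sum_i w^{(i)}\langle a_i,y\rangle^2 .\tag{2}$$

We write $\psi^*=\inf\{\psi(w):w\in\Delta_m\}$.

## 2 The seven problems

The table lists the problems of [9]. Its third column puts their objective values on a common scale. We call a feasible point *$\delta$-approximate* if its normalized value is within a factor $1+\delta$ of the normalized optimal value. The last column is used in Lemma 1.

| | Problem | Normalized value | Point |
|---|---|---|---|
| $(P1)$ | $\min\{\varphi(x):\langle d,x\rangle=1\}$ | $1/\varphi(x)$ | $x=z/\langle d,z\rangle$ |
| $(D1)$ | $\max\{\tau>0:\tau d\in Q\}$ | $1/\tau$ | $\tau=1/\psi(w)$ |
| $(D'1)$ | $\min\{\tau'>0:\tau' d\notin\operatorname{int}Q\}$ | $1/\tau'$ | $\tau'=1/\langle d,z\rangle$ |
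| $(P2)$ | $\max\{\langle d,z\rangle:\varphi(z)\le1\}$ | $\langle d,z\rangle$ | $z$ |
| $(D2)$ | $\min\{\lVert v\rVert_1:Av=d\}$ | $\lVert v\rVert_1$ | $v^{(i)}=w^{(i)}\langle a_i,y\rangle$ |
| $(P3)$ | $\min\{\psi(w):w\in\Delta_m\}$ | $\psi(w)$ | $w$ |
| $(D3)$ | $\max\{\langle d,Md\rangle:M\succeq0,\ \langle a_i,Ma_i\rangle\le1\ \forall i\}$ | $\langle d,Md\rangle^{1/2}$ | $M=zz^T$ |

**Lemma 1 (Weak duality).** *Let $w\in\Delta_m$, $G(w)y=d$, $\varphi(z)=1$ and $\langle d,z\rangle>0$. Then the seven points in the table are feasible. Their normalized values, and the seven normalized optimal values, all lie in $[\langle d,z\rangle,\psi(w)]$. In particular, if $\psi(w)\le(1+\delta)\langle d,z\rangle$, all seven points are $\delta$-approximate.*

*Proof.* Write $V(\cdot)$ for the normalized optimal value. The equation $G(w)y=d$ says that $Av=d$, and the Cauchy-Schwarz inequality with (2) gives $\|v\|_1\le\psi(w)$. This holds for every $w$ with $\psi(w)<\infty$, so $V(D2)\le V(P3)$.

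If $Au=d$ and $M'$ is feasible for $(D3)$, the triangle inequality for the seminorm $\langle\cdot,M'\cdot\rangle^{1/2}$ gives $\langle d,M'd\rangle^{1/2}\le\|u\|_1$. Also, $z'z'^T$ is feasible for $(D3)$ whenever $z'$ is feasible for $(P2)$. Hence

$$\langle d,z\rangle\le V(P2)\le V(D3)\le V(D2)\le V(P3)\le\psi(w).$$

By homogeneity, $V(P1)=V(P2)$. Since $0\in\operatorname{int}Q$, for $t>0$ we have $td\in Q$ exactly when $1/t\ge V(D2)$, and $td\notin\operatorname{int}Q$ exactly when $1/t\le V(D2)$. So $V(D1)=V(D'1)=V(D2)$, and $\tau,\tau'$ are feasible.

Finally, $x,\tau',z,M$ have normalized value $\langle d,z\rangle$, the points $\tau,w$ have normalized value $\psi(w)$, and $V(D2)\le\|v\|_1\le\psi(w)$. $\square$

For $z=y/\varphi(y)$ these are the points of [9, Theorem 21], except that $M$ has been scaled so as to be exactly feasible.

## 3 The method with "increase" steps

### 3.1 The algorithm

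The following is Algorithm 2 of [9], without the formulae for updating $y_k$ cheaply. As there, the iteration counter counts *steps*, that is, updates of $w$.

> **Algorithm Inc.** Set $w_0=(1/m,\dots,1/m)$. For $k=0,1,\dots$:
>
> 1. Let $G_k=G(w_k)$ and $y_k=G_k^{-1}d$. Choose $j$ maximizing $|\langle a_j,y_k\rangle|$, put $g_k=a_j$, and compute
> $$\alpha_k=\langle d,y_k\rangle,\quad\beta_k=\langle g_k,y_k\rangle,\quad\gamma_k=\langle g_k,G_k^{-1}g_k\rangle,\quad\delta_k=\frac{|\beta_k|}{\sqrt{\alpha_k}}-1 .$$
> 2. If $\delta_k\le\delta$, stop.
> 3. If $\alpha_k\gamma_k=\beta_k^2$, set $w_{k+1}=e_j$ and stop.
> 4. Otherwise set
> $$\kappa_k=-\frac1{\gamma_k}+\frac{|\beta_k|\sqrt{\gamma_k-1}}{\gamma_k\sqrt{\alpha_k\gamma_k-\beta_k^2}},\qquad w_{k+1}=\frac{w_k+\kappa_ke_j}{1+\kappa_k}.$$

Put $\psi_k=\psi(w_k)$ and $z_k=y_k/|\beta_k|$. Then $\varphi(z_k)=1$ and $\langle d,z_k\rangle=\psi_k/(1+\delta_k)$. By Lemma 1, a stop in line 2 solves all seven problems with accuracy $\delta$. The lemma also gives $\psi^*>0$ and

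$$0\le\varepsilon_k:=\frac{\psi_k}{\psi^*}-1\le\delta_k .\tag{3}$$

The Cauchy-Schwarz inequality gives $\beta_k^2\le\alpha_k\gamma_k$, with equality only if $d=tg_k$ for some $t$. In that case $\psi(e_j)=|t|=\alpha_k/|\beta_k|=\langle d,z_k\rangle$. So, by Lemma 1 applied to $e_j$ and $z_k$, a stop in line 3 solves all seven problems exactly.

### 3.2 Decrease in one step

Consider a step, drop the index $k$, and put

$$\rho=\frac{|\beta|}{\sqrt\alpha},\qquad p=\sqrt{\gamma-1},\qquad q=\sqrt{\gamma-\rho^2},\qquad r=\frac{\psi_{k+1}}{\psi_k}.$$

Here $1<\rho^2\le\gamma$. The step size in line 4 is the one for which

$$s:=1+\kappa\gamma=\rho p/q .$$

Since $s\ge\rho>1$, we have $\kappa>0$. Thus the weights stay positive and $G_{k+1}=(G+\kappa gg^T)/(1+\kappa)$ stays positive definite.

**Lemma 2 (Decrease).** *Every step satisfies*

$$r=\frac{\rho+pq}{\gamma}\le1-\frac{(\rho-1)^2}{2\gamma}.$$

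*Proof.* In line 4, the Sherman-Morrison identity $(G+\kappa gg^T)^{-1}=G^{-1}-(\kappa/s)G^{-1}gg^TG^{-1}$ and the substitution $\kappa=(s-1)/\gamma$ give

$$r^2=(1+\kappa)\Big(1-\frac{\kappa\rho^2}{s}\Big)=\frac{(\gamma-1+s)(\gamma-\rho^2+\rho^2/s)}{\gamma^2}.\tag{4}$$

For $s=\rho p/q$ the two factors in the numerator are $\frac pq(pq+\rho)$ and $\frac qp(pq+\rho)$, which proves the equality. In line 3 we have $q=0$ and $r=1/\rho=\rho/\gamma$, so the equality holds there too. The inequality follows from $pq\le\frac12(p^2+q^2)=\gamma-\frac12(1+\rho^2)$. $\square$

### 3.3 Analysis

**Theorem 3.** *If Algorithm Inc takes at least $N$ steps, then $\sum_{k<N}1/\gamma_k<8/\delta$. In particular, if $\gamma_k\le\Gamma$ for all $k$, it stops after fewer than $8\Gamma/\delta$ steps, with $\delta$-approximate solutions of all seven problems.*

*Proof.* Lemma 2 and $\psi_k\ge\psi^*$ give $\varepsilon_k-\varepsilon_{k+1}\ge\delta_k^2/(2\gamma_k)$. A step is taken only if $\delta<\delta_k$, so (3) gives $\varepsilon_{k+1}+\delta\le\varepsilon_k+\delta\le2\delta_k$. Therefore

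$$\frac1{\varepsilon_{k+1}+\delta}-\frac1{\varepsilon_k+\delta}=\frac{\varepsilon_k-\varepsilon_{k+1}}{(\varepsilon_k+\delta)(\varepsilon_{k+1}+\delta)}\ge\frac{\delta_k^2/(2\gamma_k)}{4\delta_k^2}=\frac1{8\gamma_k}.\tag{5}$$

Summed over $k<N$, the left-hand side is less than $1/(\varepsilon_N+\delta)\le1/\delta$. $\square$

**Remark (Comparison with (1)).** Suppose at least one step is taken, so that $\Gamma\ge\gamma_0>1$. By (2), $\beta_0^2\le m\alpha_0$, and so

$$\delta<\delta_0\le\sqrt m-1 .\tag{6}$$

Hence either $m\ge3$, or $m=2$ and $\delta<1$. In both cases $\ln\ln m+4/\delta>0$, and (1) exceeds $8\Gamma/\delta$. Theorem 3 therefore contains [9, Theorem 34].

## 4 Allowing "decrease" and "drop" steps

Algorithm 3 of [9], called **IncDec**, modifies Inc as follows. After the test in line 2, it finds an index $j^-$ minimizing $|\langle a_i,y_k\rangle|$ subject to $w_k^{(i)}>0$, and sets $\delta_k^-=1-|\langle a_{j^-},y_k\rangle|/\sqrt{\alpha_k}$. If $\delta_k^-\le\delta_k$, it takes the step of Inc.

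Otherwise it recomputes $g,\beta,\gamma$ for $j=j^-$ and updates $w$ as in line 4, with a modified step size. If $\gamma>1$, then $\kappa$ is the larger of $-w^{(j)}$ and the value in line 4. If $\gamma\le1$, then $\kappa=-w^{(j)}$. As an exception, if this gives $\kappa=-w^{(j)}=-1/\gamma$, the step of Inc is taken instead. Below, $\gamma_k$ refers to the index actually used.

**Theorem 4.** *If $\gamma_k\le\Gamma$ for all $k$, then IncDec stops after fewer than $m+16\Gamma/\delta$ steps, with $\delta$-approximate solutions of all seven problems.*

*Proof.* Steps of Inc satisfy (5). In a step with $j=j^-$ we have $\rho=1-\delta_k^-<1$, so $w^{(j)}<1$ by (2). Also $G\succeq w^{(j)}gg^T$ implies $w^{(j)}\gamma\le1$. In view of the exception, $1+\kappa>0$ and $s=1+\kappa\gamma>0$. Hence $G_{k+1}$ is positive definite and (4) holds.

If $\kappa>-w^{(j)}$, then $s=\rho p/q$ and the proof of Lemma 2 applies. Since $\delta_k^->\delta_k$, we obtain (5) with $\delta_k^-$ in place of $\delta_k$.

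If $\kappa=-w^{(j)}$ (a *drop* step), then $s<1$. As a function of $s$, the numerator in (4) is a constant plus $(\gamma-\rho^2)s+(\gamma-1)\rho^2/s$. It is nondecreasing for all $s>0$ if $\gamma\le1$, and for $s\ge\rho p/q$ if $\gamma>1$. The chosen $s$ lies in this range, and $s=1$ gives $r=1$. So $r\le1$, and the potential does not decrease.

Thus fewer than $8\Gamma/\delta$ steps are not drop steps. Each drop step removes an index from the support of $w$, and any other step adds at most one. So the drop steps outnumber the others by at most $m$. $\square$

The count of drop steps follows [9, 10]. For $\Gamma\ge1$, the remark above shows that this improves the bound $m+4\Gamma(\ln\Gamma+\ln\ln m+8/\delta)$ of [9, Theorem 36].

## 5 Removing the unknown constant

Section 9 of [9] discusses the lack of an a priori bound on $\Gamma$. For Inc one can do without such a bound, at the price of a logarithmic factor.

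**Theorem 5.** *Let $0<\delta\le1$. With no assumption on the values $\gamma_k$, Algorithm Inc stops after at most*

$$2+\frac{6n}{\delta}\ln\frac{6m}{\delta}$$

*steps, with $\delta$-approximate solutions of all seven problems.*

*Proof.* Let $L=(3n/\delta)\ln(6m/\delta)$, and suppose that the first $N\ge1$ steps use line 4. Line 3 is used at most once, so it suffices to show $N\le2L+1$. Put $T_k=\prod_{l<k}(1+\kappa_l)$ and $H_k=T_kG_k$.

*The determinant.* We have $H_{k+1}=H_k+(T_{k+1}-T_k)g_kg_k^T$ and

$$\det H_{k+1}=(1+\kappa_k\gamma_k)\det H_k\ge(1+\delta)\det H_k .$$

Moreover, $a_ia_i^T\preceq mH_0\preceq mH_k$ for every $i$. Hence, for $k\le l\le N$,

$$(1+\delta)^{l-k}\le\frac{\det H_l}{\det H_k}\le\big(1+m(T_l-T_k)\big)^n .$$

Since $\ln(1+\delta)\ge2\delta/3$ and $1+32m^2/\delta^2\le(6m/\delta)^2$, we conclude that

$$T_l-T_k\le32m/\delta^2\quad\Longrightarrow\quad l-k\le L.\tag{7}$$

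*The step sizes.* By Lemma 2, $1+\kappa=(p^2+s)/\gamma=sr/\rho$. The first equality in (4) then reads $r^2=1+\kappa-\kappa\rho r$. Consequently,

$$\kappa(\rho r-1)=1-r^2\le2(1-r)\le2(\varepsilon_k-\varepsilon_{k+1}).\tag{8}$$

We use two lower bounds on $\rho r-1$. First, (3) gives $\rho r-1\ge\varepsilon_{k+1}$, so (8) implies $(1+\kappa/2)\varepsilon_{k+1}\le\varepsilon_k$. Now $1+\kappa$ is at most $(1+\kappa/2)^2$ and at most $2(1+\kappa/2)$. With (3) and (6), this yields

$$T_k\varepsilon_k^2\le\varepsilon_0^2\le m,\qquad T_{k+1}\varepsilon_{k+1}\le2T_k\varepsilon_k .\tag{9}$$

Second, $\rho r-1\ge(1+\delta)r-1\ge\delta-2(1-r)$, so (8) implies $\kappa\delta\le2(1+\kappa)(1-r)$. Multiplying by $T_k$ gives

$$\delta\,(T_{k+1}-T_k)\le2T_{k+1}(\varepsilon_k-\varepsilon_{k+1}).\tag{10}$$

*Conclusion.* If $\varepsilon_N>\delta/4$, then $T_N\le16m/\delta^2$ by (9), and $N\le L$ by (7). Otherwise let $K$ be the first index with $\varepsilon_K\le\delta/4$. Summing (10) over $K\le k<N$ gives $T_N-T_K\le2T_N\varepsilon_K/\delta\le T_N/2$. Hence $T_N\le2T_K$ and

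$$T_N-T_K\le4T_K\varepsilon_K/\delta .$$

If $K=0$, the right-hand side is at most $1$, and $N\le L$ by (7). If $K\ge1$, then $\varepsilon_{K-1}>\delta/4$, and (9) gives $T_{K-1}\le16m/\delta^2$ and $T_K\varepsilon_K\le2m/\varepsilon_{K-1}\le8m/\delta$. Applying (7) twice, we get $K-1\le L$ and $N-K\le L$. $\square$
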